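# A SHORT PROOF OF LINEAR PROGRAMMING DUALITY FOR DETERMINISTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Hernández-Hernández, Hernández-Lerma and Taksar associated a linear program $(P)$ and its dual $(P^*)$ with a finite-horizon deterministic control problem without state constraints. They showed that $\sup(P^*)=\min(P)=J^*(t,x)$, where $J^*$ is the value function. We give a short, self-contained proof for a compact control set, bounded continuous dynamics that are Lipschitz in the state, and continuous nonnegative costs. These assumptions are weaker than theirs. A nearly optimal solution of $(P^*)$ is obtained by one convolution of a discontinuous function defined through perturbed Euler polygons. The proof needs no regularity of the value function and no duality theorem.

*2020 Mathematics Subject Classification:* 49N15, 49J15, 90C48.

*Key words and phrases:* optimal control, infinite-dimensional linear programming, smooth subsolution, Euler polygon.

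## 1. Introduction

An optimal control problem (OCP) becomes a linear program $(P)$ when trajectories are replaced by positive functionals that obey the same integrated chain rule. The dual program $(P^*)$ maximizes over smooth subsolutions of the dynamic programming equation. If $J^*(t,x)$ is the value of the OCP with initial data $(t,x)$, the definitions give

$$\sup(P^*)\le \inf(P)\le J^*(t,x). \tag{1.1}$$

The main result of Hernández-Hernández, Hernández-Lerma and Taksar [11, Theorems 4.1 and 5.1] is that, for a finite horizon and under their hypotheses (H1)–(H3),

(i) there is *no duality gap*: $\sup(P^*)=\inf(P)$;

(ii) $(P)$ is *solvable* and *equivalent* to the OCP: $\min(P)=J^*(t,x)$.

We prove both statements for the same programs. We assume that the control set is compact, that the dynamics are bounded, continuous and Lipschitz in the state, and that the costs are continuous and nonnegative.

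Both equalities follow from (1.1) once we have, for each $\alpha<J^*(t,x)$, a smooth subsolution $\varphi$ with $\varphi(t,x)\ge\alpha$. To find one, start at $(t,x)$ with a budget $\alpha$ and move along an Euler polygon, sampling the velocity and the running cost at nearby points. Let $w(p)$ be the best remaining budget on arrival near $p$. Then $\varphi$ is a mollification of $w$. The differential inequality holds because a polygon can be prolonged by one segment, and the terminal inequality comes from Gronwall's lemma.

*Related literature.* The duality goes back to Lewis and Vinter [14]; see also Vinter [17] and, for diffusions, Fleming and Vermes [9]. The proof in [11] obtains (i) from a closedness theorem in [1]. For (ii) it extends the problem in time, proves that the new value function is locally Lipschitz, differentiates it almost everywhere, and estimates the errors caused by mollifying it. Similar mollification arguments appear in [12] for discounted problems and in [8, Appendix D] for uncontrolled systems. Another route decomposes feasible measures into generalized trajectories by a superposition principle and then applies a relaxation theorem [2, 5].

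The closest precedent for our argument is Krylov's method of *shaking the coefficients* [13], to which the idea of perturbing the data before mollifying is due. It was developed in [4], applied to linear programming formulations in [6, 10], and is invoked in the recent paper [3]. In [4, 6, 10], which cover diffusions as well, one studies the continuity and convergence of a perturbed value function, shows that its translates are viscosity subsolutions, and shows that averaging preserves this property. Two further ideas are borrowed. Functions built from approximate orbits come from Conley's theory [7], and the smoothing of discontinuous functions attached to a perturbed system occurs in converse Lyapunov and barrier theorems [15, 16].

The contribution here is the choice of $w$, which makes Krylov's idea elementary in the deterministic case:

- Velocity and cost are frozen along each segment, so $w$ satisfies an exact finite-difference inequality that can simply be integrated. No continuity of $w$, generalized derivative or mollification error enters.
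- Polygons run forward from $(t,x)$, so $w$ has bounded support. No growth estimate, spatial cut-off or extension of the data is needed.

Beyond calculus, we use only the existence of trajectories, Gronwall's inequality and, for solvability, weak compactness of measures on a compact set. The novelty claimed is in the proof; versions of the theorem with less regular costs are known [10, 17].

*Organization of the paper.* Sections 2 and 3 set up the OCP and the two programs, and verify (1.1). Section 4 deduces (i) and (ii) from the existence of nearly optimal subsolutions. These are constructed in Section 5.

## 2. The control problem

**Remark 2.1.** *Notation.* Fix $0<T<\infty$ and a nonempty compact set $U\subset\mathbb R^m$. Put $\Sigma:=[0,T]\times\mathbb R^n$ and $S:=\Sigma\times U$. Points of $S$ are written $(s,y,u)$, or $(q,u)$ with $q\in\Sigma$. Distances are Euclidean. A function of the state alone is also regarded as a function on $\Sigma$ or $S$.

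*The OCP.* For $(t,x)\in\Sigma$, let $\mathcal U(t)$ consist of the Borel maps $\mathbf u:[t,T]\to U$. A control $\mathbf u\in\mathcal U(t)$ has trajectory and cost

$$X(s)=x+\int_t^s f(r,X(r),\mathbf u(r))\,dr,\qquad t\le s\le T, \tag{2.1}$$

$$J(t,x;\mathbf u):=\int_t^T l_0(s,X(s),\mathbf u(s))\,ds+L_0(X(T)). \tag{2.2}$$

The value function is $J^*(t,x):=\inf_{\mathbf u\in\mathcal U(t)}J(t,x;\mathbf u)$. Our standing assumptions are the following.

**(A1)** The map $f:S\to\mathbb R^n$ is continuous, and there are constants $K,c$ such that $|f|\le K$ and $|f(s,y,u)-f(s,y',u)|\le c|y-y'|$ for all $s,y,y',u$.

**(A2)** The functions $l_0:S\to[0,\infty)$ and $L_0:\mathbb R^n\to[0,\infty)$ are continuous. A continuous weight $b:\mathbb R^n\to\mathbb R$ is fixed, with $\inf b>0$, $l_0\le b$ and $L_0\le b$.

Such a weight always exists, for example $b(y)=1+L_0(y)+\max_{s,u}l_0(s,y,u)$. Condition (A1) is hypothesis (H1) of [11], and (A2) follows from their (H2). Their weighted Lipschitz condition (H3) is not needed.

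By (A1), equation (2.1) has a unique solution, and $|X(s)-x|\le KT$. In particular, $J^*$ is bounded on compact sets.

*The dynamic programming equation (DPE).* For $Y=S$, $\Sigma$ or $\mathbb R^n$, let $C_b(Y)$ be the Banach space of continuous functions $v$ with $\|v\|_b:=\sup_Y|v|/b<\infty$. Let $C_b^1(\Sigma)$ be the space of $C^1$ functions that belong to $C_b(\Sigma)$ together with their first partial derivatives, normed by the sum of the corresponding norms. Since $\inf b>0$, it contains the restriction to $\Sigma$ of every function in $C_c^\infty(\mathbb R^{n+1})$.

Write $F:=(1,f)$, so that $|F|\le1+K$, and define

$$A\varphi(q,u):=F(q,u)\cdot\nabla\varphi(q),$$

where $\nabla$ is the gradient in time and state. Along any trajectory (2.1), the chain rule gives

$$\varphi(t,x)=\varphi(T,X(T))-\int_t^T A\varphi(s,X(s),\mathbf u(s))\,ds,\qquad\varphi\in C_b^1(\Sigma). \tag{2.3}$$

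**Definition 2.2.** A *smooth subsolution* of the DPE is a function $\varphi\in C_b^1(\Sigma)$ such that

$$A\varphi+l_0\ge0\ \text{ on }S,\qquad \varphi(T,\cdot)\le L_0\ \text{ on }\mathbb R^n.$$

By (2.3), every smooth subsolution satisfies $\varphi\le J^*$ on $\Sigma$.

## 3. The linear programs

The programs below are those of [11, Section 3].

*Dual pairs.* Let $\widetilde C:=C_b(S)\times C_b(\mathbb R^n)$, ordered pointwise, and let $\widetilde{\mathcal D}$ be its Banach dual. Let $\widetilde{\mathcal D}^+$ be the cone of functionals that are nonnegative on nonnegative pairs. Its elements need not be measures, but it contains every pair of finite nonnegative measures with compact support. By (A2), $\tilde l_0:=(l_0,L_0)$ belongs to $\widetilde C$. Because $f$ is bounded,

$$\mathcal L\varphi:=(-A\varphi,\varphi(T,\cdot))$$

defines a bounded operator $\mathcal L:C_b^1(\Sigma)\to\widetilde C$.

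*The programs.* For fixed $(t,x)\in\Sigma$, consider

$(P)$ minimize $\langle\xi,\tilde l_0\rangle$ over $\xi\in\widetilde{\mathcal D}^+$ such that

$$\langle\xi,\mathcal L\varphi\rangle=\varphi(t,x)\qquad\text{for all }\varphi\in C_b^1(\Sigma); \tag{3.1}$$

$(P^*)$ maximize $\varphi(t,x)$ over $\varphi\in C_b^1(\Sigma)$ such that $\mathcal L\varphi\le\tilde l_0$.

Constraint (3.1) says that the adjoint of $\mathcal L$ maps $\xi$ to $\delta_{(t,x)}$. The feasible points of $(P^*)$ are exactly the smooth subsolutions.

*Consistency and weak duality.* The function $\varphi=0$ is feasible for $(P^*)$. Each control $\mathbf u\in\mathcal U(t)$ defines a pair of measures $\xi^{\mathbf u}=(M^{\mathbf u},N^{\mathbf u})$ by

$$\langle\xi^{\mathbf u},(l,L)\rangle:=\int_t^T l(s,X(s),\mathbf u(s))\,ds+L(X(T)).$$

This pair is feasible for $(P)$ by (2.3), and its cost is $J(t,x;\mathbf u)$. If $\xi$ and $\varphi$ are feasible for $(P)$ and $(P^*)$ respectively, then

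$$\varphi(t,x)=\langle\xi,\mathcal L\varphi\rangle\le\langle\xi,\tilde l_0\rangle.$$

This proves (1.1).

## 4. Absence of duality gap and equivalence

The following statement contains Theorems 4.1 and 5.1 of [11].

**Theorem 4.1.** *Assume* (A1) *and* (A2), *and let $(t,x)\in\Sigma$. Then $(P)$ has an optimal solution, which can be chosen to be a pair of compactly supported nonnegative measures, and*

$$\sup(P^*)=\min(P)=J^*(t,x).$$

The feasible set of $(P^*)$ does not depend on $(t,x)$, so we also recover the Corollary in [11].

**Corollary.** *Under* (A1) *and* (A2), *$J^*$ is the pointwise supremum on $\Sigma$ of the smooth subsolutions of the DPE.*

Theorem 4.1 rests on the next result, whose proof occupies Section 5.

**Theorem 4.2.** *Assume* (A1) *and* (A2). *If $(t,x)\in\Sigma$ and $\alpha<J^*(t,x)$, then some $\varphi\in C_c^\infty(\mathbb R^{n+1})$ restricts to a smooth subsolution and satisfies $\varphi(t,x)\ge\alpha$.*

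**Proof of Theorem 4.1.** Theorem 4.2 gives $\sup(P^*)\ge J^*(t,x)$, so the three quantities in (1.1) are equal.

For solvability, take controls $\mathbf u_k$ with $J(t,x;\mathbf u_k)\to J^*(t,x)$. The measures $M^{\mathbf u_k}$ and $N^{\mathbf u_k}$ have masses $T-t$ and $1$, and are carried by compact sets independent of $k$. A subsequence of $\xi^{\mathbf u_k}$ therefore converges weakly to a pair $\xi$ of nonnegative measures on those sets. The components of $\mathcal L\varphi$ and $\tilde l_0$ are continuous, so $\xi$ satisfies (3.1) and $\langle\xi,\tilde l_0\rangle=J^*(t,x)$. ∎

## 5. Construction of smooth subsolutions

Fix $(t,x)\in\Sigma$ and $\alpha<J^*(t,x)$. We may assume $\alpha>0$, since otherwise $\varphi=0$ proves Theorem 4.2.

**Definition 5.1.** Let $\varepsilon>0$. An *$\varepsilon$-polygon* is a step function $a=(q,u):[t,\tau)\to S$, with $t\le\tau<\infty$, such that the curve $y(s):=x+\int_t^s f(a(r))\,dr$ satisfies

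$$|q(s)-(s,y(s))|\le3\varepsilon,\qquad t\le s<\tau. \tag{5.1}$$

Its *endpoint* and *cost* are

$$e(a):=(\tau,y(\tau)),\qquad \ell(a):=\int_t^\tau l_0(a(s))\,ds.$$

The empty polygon, with $\tau=t$, has endpoint $(t,x)$ and cost $0$.

A polygon may run slightly past time $T$, but the data are evaluated only on $S$. Since $q(s)\in\Sigma$, condition (5.1) forces $\tau\le T+3\varepsilon$. Hence, for fixed $\varepsilon$, the endpoints form a bounded set.

The first lemma says that polygons cannot do much better than true trajectories.

**Lemma 5.2.** *There is $\varepsilon>0$ such that*

$$\ell(a)+L_0(z)\ge\alpha$$

*for every $\varepsilon$-polygon $a$ and every $z\in\mathbb R^n$ with $|e(a)-(T,z)|<2\varepsilon$.*

**Proof.** Let $Q$ be the compact set of points of $S$ whose state lies within distance $K(T+2)+3$ of $x$. Let $\omega$ be a common nondecreasing modulus of continuity of $f$, $l_0$ and $L_0$ on $Q$. For $\varepsilon\le1$, these functions are evaluated below only on $Q$.

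Take $a$ and $z$ as in the statement, so that $|\tau-T|<2\varepsilon$, and put $\theta:=\min\{\tau,T\}$. Let $\mathbf u\in\mathcal U(t)$ equal the control component of $a$ on $[t,\theta)$ and be constant on $[\theta,T]$. Let $X$ be its trajectory. By (5.1) and (A1),

$$|f(a(s))-f(s,X(s),\mathbf u(s))|\le\omega(3\varepsilon)+c|y(s)-X(s)|,\qquad t\le s<\theta.$$

Integrating and applying Gronwall's inequality, we get

$$|y-X|\le\eta:=Te^{cT}\omega(3\varepsilon)\quad\text{on }[t,\theta].$$

Consequently $|a(s)-(s,X(s),\mathbf u(s))|\le3\varepsilon+\eta$ on $[t,\theta)$. Also, since $y$ and $X$ have speed at most $K$,

$$|z-X(T)|\le2\varepsilon+K(\tau-\theta)+\eta+K(T-\theta)\le2(1+K)\varepsilon+\eta.$$

Split the integral in (2.2) at $\theta$. As $l_0\ge0$ and $T-\theta<2\varepsilon$, we obtain

$$J^*(t,x)\le J(t,x;\mathbf u)\le\ell(a)+L_0(z)+T\omega(3\varepsilon+\eta)+2\varepsilon\max_Q l_0+\omega\big(2(1+K)\varepsilon+\eta\big).$$

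The last three terms do not depend on $a$ or $z$, and they tend to $0$ with $\varepsilon$. Choose $\varepsilon\le1$ so that their sum is at most $J^*(t,x)-\alpha$. ∎

Fix this $\varepsilon$, and let $B\subset\mathbb R^{n+1}$ be the open ball of radius $\varepsilon$ about the origin. For $p\in\mathbb R^{n+1}$, define

$$w(p):=\sup\Big(\{0\}\cup\big\{\alpha-\ell(a):\ a\text{ is an }\varepsilon\text{-polygon with }p\in e(a)+B\big\}\Big).$$

Then $0\le w\le\alpha$, and $w$ has bounded support. For each $\beta\ge0$ the set $\{w>\beta\}$ is a union of open balls, so $w$ is lower semicontinuous and hence Borel.

**Lemma 5.3.** *The function $w$ has the following properties.*

(a) *$w=\alpha$ on $(t,x)+B$.*

(b) *$w\le L_0(z)$ on $(T,z)+B$, for every $z\in\mathbb R^n$.*

(c) *If $a_0=(q_0,u_0)\in S$ and $0<h\le\varepsilon/(1+K)$, then*

$$w(p+hF(a_0))\ge w(p)-h\,l_0(a_0)\qquad\text{for all }p\in q_0+B.$$

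**Proof.** For (a), use the empty polygon.

For (b), let $p\in(T,z)+B$. Any $\varepsilon$-polygon with $p\in e(a)+B$ has $|e(a)-(T,z)|<2\varepsilon$, so $\alpha-\ell(a)\le L_0(z)$ by Lemma 5.2. Since also $0\le L_0(z)$, we get $w(p)\le L_0(z)$.

For (c), we may assume $w(p)>0$, because $w$ and $l_0$ are nonnegative. Let $a$ be any $\varepsilon$-polygon with $p\in e(a)+B$, so that $|e(a)-q_0|<2\varepsilon$. Prolong $a$ by the constant value $a_0$ for a time $h$. The added segment has length at most $\varepsilon$, so it stays within $3\varepsilon$ of $q_0$, and the result is again an $\varepsilon$-polygon. Its endpoint $e(a)+hF(a_0)$ is at distance less than $\varepsilon$ from $p+hF(a_0)$. Therefore

$$w(p+hF(a_0))\ge\alpha-\ell(a)-h\,l_0(a_0).$$

Taking the supremum over $a$ gives (c). ∎

**Proof of Theorem 4.2.** Choose $\rho\in C_c^\infty(B)$ with $\rho\ge0$ and $\int\rho=1$, and set

$$\varphi(q):=\int_B w(q+\zeta)\rho(\zeta)\,d\zeta=\int_{\mathbb R^{n+1}}w(p)\rho(p-q)\,dp.$$

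Then $\varphi\in C_c^\infty(\mathbb R^{n+1})$. Averaging the three parts of Lemma 5.3 against $\rho$ gives

$$\varphi(t,x)=\alpha,\qquad\varphi(T,\cdot)\le L_0,\qquad\varphi(q_0+hF(a_0))-\varphi(q_0)\ge-h\,l_0(a_0),$$

the last for every $a_0=(q_0,u_0)\in S$ and all small $h>0$. Dividing by $h$ and letting $h\downarrow0$, we obtain $A\varphi(a_0)+l_0(a_0)\ge0$. Thus $\varphi$ restricts to a smooth subsolution. ∎

**Remark 5.4.** The construction is uniform on compact sets. Let $Z\subset\Sigma$ be compact and $\delta>0$. After $Q$ is enlarged, one $\varepsilon$ serves in Lemma 5.2 for all $(t,x)\in Z$, with $\alpha=J^*(t,x)-\delta$. The supremum of the corresponding functions $w$ is bounded and lower semicontinuous, has bounded support, and inherits (b) and (c). It is at least $J^*(t,x)-\delta$ on $(t,x)+B$ for each $(t,x)\in Z$. Its mollification is therefore a smooth subsolution with $J^*-\delta\le\varphi\le J^*$ on $Z$.

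The auxiliary Theorem 5.2 of [11] concerns approximation by approximate subsolutions in the weighted norm on all of $\Sigma$. It is neither used nor reproved here.

## References

[1] E. J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

[2] N. Augier, M. Korda and R. Rios-Zertuche, *Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control*, arXiv:2503.13780 (2025).

[3] P. Bank and F. de Feo, *Duality methods in stochastic optimal control*, arXiv:2602.17823 (2026).

[4] G. Barles and E. R. Jakobsen, *On the convergence rate of approximation schemes for Hamilton–Jacobi–Bellman equations*, M2AN Math. Model. Numer. Anal. 36 (2002), 33–54.

[5] P. Bernard, *Young measures, superposition and transport*, Indiana Univ. Math. J. 57 (2008), 247–275.

[6] R. Buckdahn, D. Goreac and M. Quincampoix, *Stochastic optimal control and linear programming approach*, Appl. Math. Optim. 63 (2011), 257–276.

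[7] C. Conley, *Isolated Invariant Sets and the Morse Index*, CBMS Regional Conf. Ser. in Math. 38, Amer. Math. Soc., Providence, 1978.

[8] G. Fantuzzi and D. Goluskin, *Bounding extreme events in nonlinear dynamics using convex optimization*, arXiv:1907.10997 (2019).

[9] W. H. Fleming and D. Vermes, *Convex duality approach to the optimal control of diffusions*, SIAM J. Control Optim. 27 (1989), 1136–1155.

[10] D. Goreac and O.-S. Serea, *Mayer and optimal stopping stochastic control problems with discontinuous cost*, J. Math. Anal. Appl. 380 (2011), 327–342.

[11] D. Hernández-Hernández, O. Hernández-Lerma and M. Taksar, *The linear programming approach to deterministic optimal control problems*, Appl. Math. (Warsaw) 24 (1996), 17–33.

[12] A. Kamoutsi, T. Sutter, P. Mohajerin Esfahani and J. Lygeros, *On infinite linear programming and the moment approach to deterministic infinite horizon discounted optimal control problems*, arXiv:1703.09005 (2017).

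[13] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields 117 (2000), 1–16.

[14] R. M. Lewis and R. B. Vinter, *Relaxation of optimal control problems to equivalent convex programs*, J. Math. Anal. Appl. 74 (1980), 475–493.

[15] M. Maghenem and M. Ghanbarpour, *A converse robust-safety theorem for differential inclusions*, arXiv:2208.11364 (2022).

[16] A. R. Teel and L. Praly, *A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions*, ESAIM Control Optim. Calc. Var. 5 (2000), 313–367.

[17] R. Vinter, *Convex duality and nonlinear optimal control*, SIAM J. Control Optim. 31 (1993), 518–538.
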